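# Limits of Smoothness Control in Graph Convolutional Networks with Nonnegative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Baker, Hauck and Wang [arXiv:2410.14604] showed that a bias along the top eigenvector of the message-passing matrix can tune the ratio of the smooth to the non-smooth part of every channel of a graph convolutional network (GCN). We show that this control does not extend to the normalized Dirichlet energy when the weights are nonnegative and the graph has polynomial volume growth of degree $D$.

Let $r_l$ be the smallest normalized two-step Dirichlet energy of a channel in layer $l$. Take a large graph whose input features are i.i.d., nonnegative, unbounded and of finite variance. With high probability, a ReLU network in which every channel is active on a fixed fraction of the graph can keep $r_l\ge\kappa/(l+l_0)$, with $\kappa>D$, only for a bounded number of layers. The bound is independent of the graph size, the hidden widths, the weights and the controls. For leaky ReLU the same holds when $\kappa>D+2$, with no activity assumption. Both statements follow from a deterministic inequality involving the tail of the input. In that inequality the ReLU constant $D$ is optimal for every integer $D\ge2$. An example with negative weights shows that the sign assumption is needed for ReLU.

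## 1. Introduction

Consider a connected graph $\Gamma$ on $n$ nodes, and let $d_v$ be one plus the degree of node $v$. The message-passing matrix of a GCN [2] has entries $G_{uv}=(d_ud_v)^{-1/2}$ when $u$ and $v$ are equal or adjacent, and zero otherwise. Its top unit eigenvector $e$ has $e_v\propto\sqrt{d_v}$. Wang et al. [1] add a *smoothness control term* (SCT) to each layer:

$$H^l=\sigma_a\big(W^lH^{l-1}G+\alpha^le^\top\big),\qquad l=1,\dots,L. \tag{1}$$

Here $H^l\in\mathbb R^{w_l\times n}$, the control $\alpha^l\in\mathbb R^{w_l}$ may depend on the features, and $\sigma_a(x)=\max\{x,ax\}$ is ReLU ($a=0$) or leaky ReLU ($0<a<1$). We call the rows of $H^l$ its *channels*.

The term is designed to counter over-smoothing. With suitably bounded weights, both the distance of GCN features to the span of $e$ [3] and their Dirichlet energy [4] decay with depth. These quantities also decay when the features merely shrink, so Cai and Wang [4] asked for an analysis of the Dirichlet energy divided by the squared norm. Wang et al. study a related quantity, the cosine of the angle between a channel and $e$, and determine exactly which values the control can give it.

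The two normalized quantities are comparable only up to the spectral gap, which is tiny on a large grid or mesh. A channel on such a graph can be far from $e$ and still vary little between neighbors. This leaves open whether the guarantee of [1] can be strengthened: ***can a suitable sequence of controls keep the normalized Dirichlet energy of every channel from decaying?***

### 1.1 Our Contribution

The one-layer results of [1] hold for any weights. We show that no such guarantee is possible for the Dirichlet energy, and we locate the limit for networks with nonnegative weights and inputs on graphs of polynomial growth of degree $D$. This class includes identity weights, where the control is the only trainable part. Below, $r_l$ is the least normalized two-step Dirichlet energy among the channels of layer $l$.

- **A barrier at order $1/l$.** Suppose the input has rare large entries, in a sense quantified in Section 2.3. A ReLU network whose channels stay active on a fixed fraction of the graph cannot sustain $r_l\ge\kappa/(l+l_0)$ for any $\kappa>D$. The same holds for random binary inputs on regular graphs. For leaky ReLU and inputs with rare large entries, the barrier holds for $\kappa>D+2$ without the activity assumption (Theorem 3.1, Corollary 3.3).

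- **The ReLU constant is optimal.** For every integer $D\ge2$ and every $\kappa<D$, we construct graphs, inputs with rare large entries, and controls that sustain this profile to any given depth (Theorem 4.1).

- **A logarithmic total.** Without control, $\sum_{l\le L}r_l$ is bounded independently of $L$. With control and inputs with power-law tails it is $O(\log L)$, provided the channels stay active (ReLU) or stay at a fixed angle from $e$ (leaky ReLU). Explicit inputs on tori attain this order (Theorem 3.2, Proposition 4.2).

- **Signs matter.** With negative weights, a one-channel ReLU network keeps $r_l$ bounded below at all depths on tori, for i.i.d. inputs to which the barrier would otherwise apply (Proposition 4.3).

### 1.2 Additional Related Works

The closest earlier result is due to Zhang, Deidda, Higham and Tudisco [5]. They prove scale-free collapse for nonnegative weights of any size, by contraction in Hilbert's projective metric. Their argument needs positive features and a subhomogeneous activation. A negative bias destroys both properties, and by [1] it can prevent the collapse that they prove. Our bounds allow arbitrary input-dependent biases along $e$ and do not depend on the spectral gap.

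Roth and Liebig [6] analyze scale-free collapse in linear networks. Scholkemper et al. [7] show that batch normalization keeps features away from a one-dimensional subspace. Rusch et al. [8] observe experimentally that a bias can keep the unnormalized Dirichlet energy constant. Epping et al. [9] find a non-smoothing phase in infinitely wide networks with signed random weights.

Our proof rests on the idea that rare large values survive repeated thresholding. This idea is familiar from the recursion $X\mapsto(X+X'-1)_+$ studied by Collet et al. [10] and by Derrida and Retaux [11], although we use no theorem about that model. The one external estimate that we need is the Carne–Varopoulos bound [12, 13].

### 1.3 Notation and Organization

**Notation.** We write $x_+=\max\{x,0\}$ and $\pi_v=e_v^2=d_v/\sum_ud_u$. The ball of radius $\rho$ about $v$ in the graph metric is $B(v,\rho)$. Inequalities between vectors or matrices are entrywise.

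**Organization.** Section 2 gives the definitions and assumptions. Section 3 states the barrier, and Section 4 shows how sharp it is. The proofs are in Appendices A and B.

## 2. Preliminaries and Existing Results

### 2.1 Smoothness Notions

For a nonzero channel $h$, define

$$s(h)=\frac{|\langle h,e\rangle|}{\|h\|},\qquad R(h)=\frac{h(I-G)h^\top}{\|h\|^2},\qquad r(h)=\frac{h(I-G^2)h^\top}{\|h\|^2},$$

and put $s(0)=1$ and $R(0)=r(0)=0$. The first is the normalized smoothness of [1], and the second is the normalized Dirichlet energy of [4]. The third is its two-step version, the fraction of $\|h\|^2$ lost in one round of message passing. If all $d_v\le C$, the spectrum of $G$ lies in $[2/C-1,1]$, so

$$\tfrac2C\,R(h)\le r(h)\le 2R(h).$$

Our bounds therefore transfer to $R$ up to constant factors. We use $r$ because it gives an exact threshold. Since the aim of [1] is to control every channel, we set

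$$r_l=\min\{r(h): h\text{ is a channel of }H^l\}.$$

### 2.2 What the Control Is Known to Achieve

**Proposition 2.1** ([1, Propositions 4.3 and 4.4]). *Suppose $z$ is not a multiple of $e$. As $\alpha$ ranges over $\mathbb R$, the smoothness $s(\sigma_a(z+\alpha e))$ ranges over $[0,1)$ if $a>0$, and over $[s_{\min},1]$ if $a=0$. Here $s_{\min}^2$ is the $\pi$-mass of the nodes that maximize $z_v/e_v$.*

If $\lambda_2$ is the second eigenvalue of $G$, then $R\ge(1-\lambda_2)(1-s^2)$. On expanders, keeping $s$ away from $1$ thus keeps $R$ away from $0$. We study graphs on which this inequality says little.

### 2.3 Assumptions

We use two assumptions.

- **(G) Growth.** The graph is connected, and $|B(v,\rho)|\le C\rho^D$ for all $v$ and all $\rho\ge1$, where $C,D\ge1$. In particular, $d_v\le C$.
- **(N) Nonnegativity.** The input satisfies $H^0\ge0$ and has no zero row. The weights satisfy $W^l\ge0$ and $W^L\cdots W^1\ne0$.

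The last condition only excludes networks whose output ignores the input. The controls are unrestricted.

**Definition 2.2.** A channel $h$ is *$p$-active* if $\pi\{v:h_v>0\}\ge p$.

By Cauchy–Schwarz, every nonzero ReLU channel is $s(h)^2$-active. Activity is therefore automatic when Proposition 2.1 is used to hold $s$ at a fixed value in $(0,1)$.

**Definition 2.3.** The *tail* of the input is the function

$$\tau(t)=\min_{h\text{ a channel of }H^0}\ \sum_v\pi_v\Big(\frac{h_v}{e_v\|h\|}-t\Big)_+,\qquad t\ge0.$$

For an input with entries in $\{0,1\}$, we let $\chi(t)$ be the $\pi$-mass of the nodes $v$ such that every channel equals $1$ throughout $B(v,t)$.

Both functions are nonincreasing and at most $1$. On a regular graph, $\tau(t)>0$ means that each channel has an entry larger than $t$ times its root mean square.

## 3. A Barrier to Controlling the Dirichlet Energy

The two theorems in this section are deterministic. They apply to every rule for choosing the controls, including rules that see the whole input.

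### 3.1 The Energy That Can Be Sustained

**Theorem 3.1.** *Assume (G) and (N). Fix $l_0\ge0$ and $p\in(0,1]$. Let $\kappa>D$ if $a=0$, and let $\kappa>D+2$ if $a>0$. Suppose that*

$$r_l\ge\frac{\kappa}{l+l_0}\qquad\text{for }1\le l\le L. \tag{2}$$

*If $a=0$, suppose also that all channels of $H^1,\dots,H^L$ are $p$-active. Then the following hold with a constant $K=K(C,D,w_0,a,\kappa,l_0,p)$.*

*(i) The tail satisfies $\tau(K)\le KL^{-D/2}$.*

*(ii) If $a=0$, the graph is regular, and $H^0$ has entries in $\{0,1\}$, then $\chi(K)\le KL^{-D/2}$.*

A positive lower bound on $\tau(K)$ or $\chi(K)$ thus bounds the depth. A constant target $r_l\ge r>0$ is covered by taking $l_0=\kappa/r$.

### 3.2 The Total Energy

**Theorem 3.2.** *Assume (G) and (N), and let $p\in(0,1]$. Suppose either that $a=0$ and all channels of $H^1,\dots,H^L$ are $p$-active, or that $a>0$ and all of them have $s^2\le1-p$. Then, for some $K=K(C,D,w_0,a)$,*

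$$\sum_{l=1}^Lr_l\le K\log\frac{K}{p\,\tau(KL^{D+1}/p)}.$$

*If all controls are zero, then (N) alone gives $\sum_{l=1}^Lr_l\le1+2\log(1/\tau(0))$.*

### 3.3 Implications for Random Features

**Corollary 3.3.** *Consider graphs satisfying (G) with fixed $C,D$ and $n\to\infty$. Fix $w_0$, and let the entries of $H^0$ be independent copies of a variable $\zeta\ge0$ with $0<\mathbb E\zeta^2<\infty$.*

*(i) Suppose that $\zeta$ is unbounded, or else that $a=0$, the graphs are regular and $\zeta\in\{0,1\}$. Fix the parameters of Theorem 3.1. There is an $L_0$ such that, with probability tending to one, no network of depth at least $L_0$ satisfies the hypotheses of that theorem.*

*(ii) Suppose that $\Pr(\zeta>t)\ge ct^{-q}$ for all $t\ge1$, where $c,q>0$. There is a $K$ such that, for each fixed $L$ and $p$ and with probability tending to one, every network satisfying the hypotheses of Theorem 3.2 has $\sum_{l\le L}r_l\le K\log(2L/p)$.*

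The constant $D$ arises as follows. Under (2), message passing shrinks the features like $l^{-\kappa/2}$, relative to the scale set by the weights. The thresholds must shrink as well, or the channels would become inactive. A large input entry spreads over about $l^{D/2}$ nodes in $l$ steps, and it loses at most one threshold per node and layer. When $\kappa>D$, these losses have a finite sum. A sufficiently large entry then keeps a fixed share of its mass at every depth, which is incompatible with the shrinking.

**Remark 3.4.** On a regular graph $e$ is constant. Channel-wise centering, positive rescaling and shifting before the activation can then be absorbed into $W^l$ and $\alpha^l$. On such graphs the results also cover batch normalization with positive gains.

## 4. How Sharp the Barrier Is

### 4.1 The Constant

**Theorem 4.1.** *Let $D\ge2$ be an integer, $0<\kappa<D$ and $0\le a<1$. There are constants $C,l_0,\eta>0$ and a function $\tau_0:[0,\infty)\to(0,\infty)$ with the following property. For every $L$ there are a graph satisfying (G), a positive one-channel input with $\tau\ge\tau_0$ on $[0,L]$, and controls such that the one-channel network with all weights equal to $1$ satisfies (2) and has $s(H^l)\ge\eta$ for $1\le l\le L$.*

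For ReLU these channels are $\eta^2$-active, so Theorem 3.1(i) fails for every $\kappa<D$. For integer $D\ge2$, the critical constant is therefore exactly $D$ for ReLU, and it lies in $[D,D+2]$ for leaky ReLU.

### 4.2 The Order on Tori

The orders $1/l$ and $\log L$ are already attained on tori of every dimension.

**Proposition 4.2.** *For each integer $D\ge1$ there is a $c>0$ with the following property. For all $L$ and $t_0$ there are a $D$-dimensional torus, a nonnegative one-channel input with $\tau(t)\ge ct^{-3}$ for $1\le t\le t_0$, and controls such that the one-channel network with all weights equal to $1$ and any slope $a$ has*

$$H^l>0,\qquad s(H^l)^2\le1-c,\qquad r_l\ge c/l\qquad(1\le l\le L).$$

### 4.3 The Hypotheses

**Proposition 4.3.** *On the $D$-dimensional torus with $n$ nodes, take a one-channel i.i.d. input with values in $\{0\}\cup[1,\infty)$, where both sets have positive probability. Let $a=0$, $W^l=-(2D+1)$ and $\alpha^l=\sqrt n$. There is a $c>0$ such that, with probability tending to one as $n\to\infty$, every layer $l\ge1$ is $c$-active and has $r_l\ge c$.*

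These input laws include binary laws and laws with power-law tails. Hence, for ReLU, every case of Corollary 3.3 fails once negative weights are allowed.

**Remark 4.4.** The assumptions on the tail and on activity are needed too. Consider ReLU with unit weights on a large torus. If the side is divisible by $4$ and $h_v=1+\cos(\pi v_1/2)$, subtracting a constant at each layer gives $H^l=\big(\frac{2D-1}{2D+1}\big)^lh$, so $r_l$ is a positive constant. If instead $H^0G$ has a unique maximum at $v$, the controls can make the features alternate between multiples of the indicators of $\{v\}$ and $B(v,1)$. Then $r_l$ is bounded below, but at most $2D+1$ nodes are active.

## 5. Concluding Remarks

For nonnegative weights on graphs of polynomial growth, and under the tail and nondegeneracy conditions above, the SCT gives a real but limited gain in normalized Dirichlet energy. It can raise the total energy from a constant to order $\log L$, but it cannot sustain more than order $1/l$ per layer. This limit does not depend on how the control is parametrized or trained.

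Our bounds concern the smoothest channel over a range of layers. They do not bound a prescribed channel at a prescribed layer. We leave open the borderline case $\kappa=D$, the exact constant for leaky ReLU, and the exact constant for i.i.d. inputs. We also do not know whether the $O(\log L)$ bound holds at every depth for light-tailed i.i.d. inputs.

## Appendix A. Proofs in Section 3

The letter $K$ denotes constants that depend only on the parameters listed in the statement being proved, and it may change from line to line. Since $\tau$ and $\chi$ are nonincreasing, enlarging $K$ preserves each conclusion.

### A.1 A Normal Form

Replace each channel $h$ by the function $x(v)=h_v/e_v$. From now on, $\mathrm E$ and $\|\cdot\|$ denote the mean and the $L^2$ norm with respect to $\pi$, and $\operatorname{sd}(x)=\|x-\mathrm Ex\|$. Multiplication by $G$ becomes the Markov operator

$$(Px)(v)=\frac1{d_v}\sum_{u\in B(v,1)}x(u),$$

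which is reversible with respect to $\pi$. Since $\sigma_a$ is positively homogeneous, (1) becomes

$$X^l=\sigma_a(Z^l),\qquad Z^l=W^lPX^{l-1}+\alpha^l.$$

In these coordinates $s(x)=|\mathrm Ex|/\|x\|$. For every constant $b$,

$$\|x-b\|^2-\|P(x-b)\|^2=r(x)\|x\|^2. \tag{3}$$

Except in the proof of Theorem 3.1(ii), we rescale the input channels so that $\|X_j^0\|=1$, and we compensate in the columns of $W^1$. Then $\tau(t)=\min_j\mathrm E(X^0_j-t)_+$.

Treat the realized controls as fixed vectors, and run the network on the zero input:

$$\underline x^0=0,\qquad \underline x^l=\sigma_a(W^l\underline x^{l-1}+\alpha^l).$$

Put $Y^l=X^l-\underline x^l$ and $\beta^l=(-W^l\underline x^{l-1}-\alpha^l)_+$. For $u\ge0$ and $b\in\mathbb R$ we have $\sigma_a(u+b)-\sigma_a(b)=u-(1-a)\min\{u,(-b)_+\}$. By induction, $Y^l\ge0$ and

$$Y^l=U^l-(1-a)\min\{U^l,\beta^l\},\qquad U^l=W^lPY^{l-1}. \tag{4}$$

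Next we weight each channel by its influence on the output. Let $f^L$ be a positive multiple of the all-ones vector, and let $f^{l-1}=(W^l)^\top f^l\ge0$. By (N), $f^0\ne0$, so we may scale these vectors to make the entries of $f^0$ sum to $1$. Define the *mass* and the *threshold* of layer $l$ by

$$M_l=\langle f^l,\mathrm EY^l\rangle,\qquad b_l=\langle f^l,\beta^l\rangle.$$

Then $M_0\le1$ and $\langle f^l,\mathrm EU^l\rangle=M_{l-1}$, so

$$M_{l-1}-M_l=(1-a)\big\langle f^l,\mathrm E\min\{U^l,\beta^l\}\big\rangle\ge0. \tag{5}$$

Finally, set $r_0=0$ and $\varepsilon_l=\exp\big(-\frac12\sum_{0\le j<l}r_j\big)$. Under (2) we have $\varepsilon_l\le K(l+1)^{-\kappa/2}$ for $0\le l\le L$.

### A.2 Large Entries Survive

The Carne–Varopoulos bound [12, 13] states that a reversible Markov chain moving along the edges and loops of a graph satisfies

$$P^l(u,v)\le2\sqrt{\pi_v/\pi_u}\,\exp\big(-\operatorname{dist}(u,v)^2/2l\big).$$

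**Lemma A.1.** *For each $\nu>D/2$ there is a $K_\nu=K_\nu(C,D)$ such that every solution of (4) with $Y^0\ge0$ satisfies*

$$M_L\ge\mathrm E\Big(\tfrac12\langle f^0,Y^0\rangle-K_\nu\sum_{l=1}^Ll^\nu b_l\Big)_+ .$$

*No normalization of $Y^0$ or $f^0$ is needed.*

*Proof.* Let $\rho_l=Ql^{\nu/D}$ with $Q\ge1$. After $l$ steps the walk from $u$ lies in $B(u,l)$, and $\pi_v/\pi_u\le C$. Hence

$$P^l\big(u,B(u,\rho_l)^c\big)\le q_l:=2C^{3/2}l^D\exp\big(-Q^2l^{2\nu/D-1}/2\big).$$

Since $2\nu/D>1$, we can fix $Q$ so that $\sum_{l\ge1}q_l\le\frac12$. We also have $\pi(B(u,\rho_l))\le K_\nu l^\nu\pi_u$ with $K_\nu=C^2Q^D$.

For each node $u$, let $Y^{l,u}$ and $U^{l,u}$ solve (4) with the same $\beta^l$, starting from the input that equals $Y^0(u)$ at $u$ and zero elsewhere. The map $t\mapsto t-(1-a)\min\{t,\beta\}$ is nondecreasing and superadditive on $[0,\infty)$. By induction,

$$Y^l\ge\sum_uY^{l,u}.$$

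The same map is at most the identity. With $g(u)=\langle f^0,Y^0(u)\rangle$, this gives

$$\langle f^l,U^{l,u}(v)\rangle\le P^l(v,u)\,g(u).$$

Apply (5) to $Y^{l,u}$. Bound the minimum by $\beta^l$ inside $B(u,\rho_l)$ and by $U^{l,u}$ outside. Since $\pi_vP^l(v,u)=\pi_uP^l(u,v)$, the mass lost at layer $l$ is at most $\pi_u\big(K_\nu l^\nu b_l+q_lg(u)\big)$. The initial mass is $\pi_ug(u)$, and the final mass is nonnegative. Therefore

$$\langle f^L,\mathrm EY^{L,u}\rangle\ge\pi_u\Big(\tfrac12g(u)-K_\nu\sum_{l=1}^Ll^\nu b_l\Big)_+.$$

Summing over $u$ proves the lemma. ∎

Under our normalization, some entry of $f^0$ is at least $1/w_0$. The lemma then gives

$$\tau\Big(2w_0K_\nu\sum_{l=1}^Ll^\nu b_l\Big)\le2w_0M_L. \tag{6}$$

It remains to bound the thresholds and the final mass from above.

### A.3 ReLU

**Lemma A.2.** *Let $a=0$ and $N_l=\sum_if^l_i\|Y^l_i\|$. Then $M_l\le N_l\le e^{-r_{l-1}/2}N_{l-1}$. If all channels of layer $l$ are $p$-active, then $pb_l\le M_{l-1}-M_l$.*

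*Proof.* We have $0\le Y^l\le X^l$ because $\underline x^l\ge0$. Hence (3) gives

$$\|PY_j^l\|^2=\|Y_j^l\|^2-r(X^l_j)\|X^l_j\|^2\le e^{-r_l}\|Y^l_j\|^2. \tag{7}$$

Also $\|Y_i^l\|\le\|U^l_i\|\le\sum_jW^l_{ij}\|PY_j^{l-1}\|$. Multiplying by $f_i^l$ and summing gives the bound on $N_l$. The inequality $M_l\le N_l$ is Cauchy–Schwarz.

If $\beta_i^l>0$, then $\underline x_i^l=0$ and $X_i^l=(U_i^l-\beta_i^l)_+$. So $U_i^l>\beta_i^l$ on a set of $\pi$-mass at least $p$, and $\mathrm E\min\{U_i^l,\beta_i^l\}\ge p\beta_i^l$. This inequality is trivial when $\beta^l_i=0$. Now apply (5). ∎

*Proof of Theorem 3.1(i) for $a=0$.* Fix $\nu\in(D/2,\kappa/2)$. Suppose that $0\le k<L$ and that $M_l\le\varepsilon_l$ for $k\le l\le L$. Lemma A.2 and summation by parts give

$$\sum_{l=k+1}^Ll^\nu b_l\le\frac1p\Big[(k+1)^\nu M_k+\sum_{l=k+1}^{L-1}\big((l+1)^\nu-l^\nu\big)M_l\Big]\le K(k+1)^{\nu-\kappa/2}, \tag{8}$$

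with $K$ independent of $k$. Since $N_0=1$, Lemma A.2 gives $M_l\le\varepsilon_l$ for all $l$, so (8) holds with $k=0$. Then (6) gives $\tau(K)\le2w_0\varepsilon_L\le KL^{-D/2}$. ∎

*Proof of Theorem 3.1(ii).* Since $e$ is constant, we may rescale so that $X^0$ has entries in $\{0,1\}$. Let $\bar y^l$ solve (4) from the all-ones input, so that $\bar y^l=(W^l\bar y^{l-1}-\beta^l)_+$. By monotonicity, $Y^l\le\bar y^l$. We claim that

$$\|Y_i^l\|\le\varepsilon_l\,\bar y^l_i. \tag{9}$$

This is clear for $l=0$. Assume it for $l-1$, and put $z=(W^l\bar y^{l-1})_i$. Then $0\le U_i^l\le z$, and (7) gives $\|U^l_i\|\le\varepsilon_lz$. If $z=0$, then $Y^l_i=0$. Otherwise convexity gives $(U_i^l-\beta_i^l)_+\le U_i^l\,\bar y_i^l/z$. This proves (9).

Choose a constant integer $k$ for which $K_\nu$ times the right side of (8) is at most $\frac14$. We may assume $L>k$, since otherwise the conclusion holds after enlarging $K$. If $\langle f^k,\bar y^k\rangle$ were zero, then $M_L\le M_k=0$. This would give $Y^L=0$ and $r_L=0$, contrary to (2). We may therefore rescale all the $f^l$ so that $\langle f^k,\bar y^k\rangle=1$.

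By (9), $N_k\le\varepsilon_k$. Lemma A.2 then gives $M_l\le\varepsilon_l$ for $l\ge k$, so (8) applies. If every input channel equals $1$ on $B(u,k)$, then $Y^k(u)=\bar y^k$. Lemma A.1, applied to layers $k+1,\dots,L$ with input $Y^k$, now gives

$$\varepsilon_L\ge M_L\ge\chi(k)\big(\tfrac12-\tfrac14\big).$$

Hence $\chi(k)\le KL^{-D/2}$. ∎

### A.4 Leaky ReLU

**Lemma A.3.** *Let $a>0$. Put $S_l=\sum_if_i^l\operatorname{sd}(X^l_i)$ and $T_l=\sum_if_i^l\|X_i^l\|$ for $l\le L$, and put $S_{L+1}=0$. For $1\le l\le L$,*

$$r_lT_l\le2(S_l-S_{l+1}),\qquad S_l\le\varepsilon_l,\qquad b_l\le M_{l-1}+T_l/a,\qquad M_l\le aM_{l-1}+T_l.$$

*Proof.* A $1$-Lipschitz map does not increase the standard deviation; for $\sigma_a$ this is also part of [1, Proposition 3.3]. Hence $S_{l+1}\le\sum_jf^l_j\operatorname{sd}(PX_j^l)$ for $0\le l\le L$. In particular, $S_1\le1$. For nonconstant $x$, (3) gives

$$\operatorname{sd}(Px)\le\operatorname{sd}(x)-\frac{r(x)\|x\|^2}{2\operatorname{sd}(x)}\le\operatorname{sd}(x)-\frac{r(x)\|x\|}2.$$

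The resulting inequality also holds for constant $x$. This proves the first claim. The second follows from it because $T_l\ge S_l$.

The difference $U^l-Z^l$ is the constant vector $-W^l\underline x^{l-1}-\alpha^l$, and $|Z^l|\le|X^l|/a$. Thus

$$\beta_i^l=(\mathrm EU_i^l-\mathrm EZ_i^l)_+\le\mathrm EU_i^l+\|X^l_i\|/a,$$

which gives the third claim. Finally, $U^l-\beta^l\le Z^l$, so

$$Y^l=aU^l+(1-a)(U^l-\beta^l)_+\le aU^l+|X^l|.$$

This gives the fourth claim. ∎

Iterating the fourth claim, and then using the third, yields

$$M_l\le a^l+\sum_{j=1}^la^{l-j}T_j,\qquad \sum_{l=1}^Ll^\nu b_l\le K\Big(1+\sum_{l=1}^Ll^\nu T_l\Big). \tag{10}$$

*Proof of Theorem 3.1(i) for $a>0$.* Fix $\nu\in(D/2,\kappa/2-1)$. By (2) and Lemma A.3, $T_l\le Kl(S_l-S_{l+1})$. Summation by parts gives

$$\sum_{l=1}^Ll^\nu T_l\le K\sum_{l=1}^Ll^\nu S_l\le K\sum_{l\ge1}l^{\nu-\kappa/2}\le K.$$

Also $T_l\le Kl^{1-\kappa/2}$. By (10), $\sum_ll^\nu b_l\le K$ and $M_L\le KL^{1-\kappa/2}\le KL^{-D/2}$. Now apply (6). ∎

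### A.5 The Total Energy and Random Inputs

*Proof of Theorem 3.2.* Take $\nu=D$. If $a=0$, Lemma A.2 gives $\sum_ll^Db_l\le L^D/p$ and $M_L\le\varepsilon_L$. In this case put $\vartheta=1$.

If $a>0$, the hypothesis on $s$ gives $T_l\le S_l/\sqrt p\le\varepsilon_l/p$. By (10), $\sum_ll^Db_l\le KL^{D+1}/p$. Put $\vartheta=\min\{1,\log(1/a)\}$. Since every $r_j\le1$,

$$\varepsilon_j\le\min\{1,\varepsilon_Le^{(L-j)/2}\}\le\varepsilon_L^\vartheta e^{\vartheta(L-j)/2}\qquad(0\le j\le L).$$

Because $ae^{\vartheta/2}\le\sqrt a$, (10) gives $M_L\le p^{-1}\sum_{j=0}^La^{L-j}\varepsilon_j\le K\varepsilon_L^\vartheta/p$.

In both cases (6) gives $\tau(KL^{D+1}/p)\le K\varepsilon_L^\vartheta/p$. The claimed bound follows from $\sum_{l=1}^Lr_l\le1+2\log(1/\varepsilon_L)$.

If all controls vanish, every preactivation is nonnegative, so we may take $a=0$, and every $\beta^l$ is zero. Then (5) and Lemma A.2 give $\tau(0)\le M_0=M_L\le\varepsilon_L$. ∎

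*Proof of Corollary 3.3.* By (G), $1/(Cn)\le\pi_v\le C/n$. With probability tending to one, the root mean square of every input channel lies in $(0,2\sqrt{\mathbb E\zeta^2}\,]$. For each fixed $t$, the law of large numbers then shows that, with probability tending to one,

$$\tau(t)\ge\tau_*(t):=\frac1{2C}\,\mathbb E\Big(\frac{\zeta}{2\sqrt{C\,\mathbb E\zeta^2}}-t\Big)_+.$$

If $\zeta$ is unbounded, then $\tau_*(K)>0$, and Theorem 3.1(i) bounds $L$. In case (ii) we have $\tau_*(t)\ge c't^{-q}$ for $t\ge1$, and Theorem 3.2 gives the claim.

In the binary case, $\chi(K)$ is an average of $n$ indicators. Each has expectation at least $\Pr(\zeta=1)^{w_0CK^D}$ and is independent of all but $C(2K)^D$ of the others. By Chebyshev's inequality, $\chi(K)$ exceeds a positive constant with probability tending to one. Theorem 3.1(ii) then bounds $L$. ∎

## Appendix B. Proofs in Section 4

We keep the coordinates of Section A.1.

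### B.1 An Input on the Torus

On $(\mathbb Z/2^J\mathbb Z)^D$ with $J\ge3$, let $\phi_k$ be the indicator of the points whose coordinates are all divisible by $2^k$. For $\theta\in\{0,D/4\}$, put

$$x_\theta=\sum_{k=1}^J2^{\theta k}\phi_k.$$

**Lemma B.1.** *There is a $K_0=K_0(D)$ such that $\|x_\theta\|\le K_0$ and, for all $l\ge0$, both $\operatorname{sd}(P^lx_\theta)$ and $\mathrm Ex_\theta-\min P^lx_\theta$ are at most $K_0(l+1)^{(\theta-D)/2}$.*

*Proof.* We have $\|x_\theta\|\le\sum_k2^{(\theta-D/2)k}\le K$, which also settles the case $l=0$. Let $l\ge1$. At frequency $\xi\in(-\pi,\pi]^D$, the eigenvalue of $P$ is

$$\lambda(\xi)=\frac{1+2\sum_i\cos\xi_i}{2D+1},$$

and $|\lambda(\xi)|\le\exp(-c|\xi|^2)$ for some $c=c(D)>0$. The Fourier coefficients of $\phi_k$ equal $2^{-kD}$ at the frequencies in $2\pi2^{-k}\mathbb Z^D$ and vanish elsewhere. Put $y_k=P^l\phi_k-2^{-kD}$.

If $4^k\le l$, summing over the nonzero frequencies gives $\max|y_k|\le K2^{-kD}\exp(-cl4^{-k})$. If $4^k>l$, then $y_k\ge-2^{-kD}$, and Parseval's identity gives $\|y_k\|^2\le K2^{-kD}l^{-D/2}$. Multiply the bounds on $\|y_k\|$ and $-\min y_k$ by $2^{\theta k}$, and sum over $k$. Since $\theta<D/2$, each sum is at most $Kl^{(\theta-D)/2}$. ∎

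*Proof of Proposition 4.2.* Take $\theta=D/4$, the input $x_\theta$, and $J$ large. For $l\ge1$ set

$$X^l=P^lx_\theta-\mathrm Ex_\theta+2K_0l^{(\theta-D)/2}.$$

These functions are positive, and $X^l-PX^{l-1}$ is constant. They are therefore the features of a unit-weight network with suitable controls. Also $\|X^l\|\le3K_0l^{(\theta-D)/2}$.

For $l\le L$, choose $k\le J$ with $8\sqrt l\le2^k<16\sqrt l$, and let $\xi=(2\pi2^{-k},0,\dots,0)$. Then $\lambda(\xi)^l\ge1-l|\xi|^2/3\ge\frac12$ and $1-\lambda(\xi)^2\ge c/l$. The Fourier coefficient of $X^l$ at $\xi$ is at least $\frac122^{(\theta-D)k}\ge c\|X^l\|$. Hence $1-s(X^l)^2\ge c$ and $r_l\ge c/l$, after decreasing $c$.

Finally, $x_\theta\ge2^{\theta k}$ on a set of mass $2^{-kD}$. Taking the least $k\ge1$ with $2^{\theta k}\ge2K_0t$ gives $\tau(t)\ge t2^{-kD}\ge ct^{-3}$ for $1\le t\le t_0$, once $J$ is large. ∎

### B.2 The Optimal Constant

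We need graphs of growth $D$ that carry slowly decaying eigenfunctions with very small negative part. Adding a small constant makes such a function positive, so almost all of its decay comes from message passing and almost none from the control.

Let $D\ge2$. A *dumbbell of size $m$* consists of two $D$-dimensional grid boxes, $A$ of side $m$ and $A'$ of side $\lceil m^{1+1/(8D)}\rceil$. A path with $\ell=\lceil m^{3/2}\rceil$ edges joins a corner $z$ of $A$ to a corner $z'$ of $A'$. A *necklace of size $m$* consists of an even number of these dumbbells in cyclic order. Consecutive copies are joined by one edge, alternately between their nodes $z$ and between their nodes $z'$.

**Lemma B.2.** *Necklaces satisfy (G) with a constant that depends only on $D$. For large $m$, every necklace of size $m$ has an eigenfunction $P\psi_m=\Lambda_m\psi_m$ with*

$$\mathrm E\psi_m=0,\qquad\|\psi_m\|=1,\qquad\psi_m\ge-K_1m^{-1/16},\qquad 1-\Lambda_m\sim\frac{m^{-D-3/2}}{2D+1}.$$

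*Here $K_1=K_1(D)$. Neither $\Lambda_m$ nor the values of $\psi_m$ depend on the number of dumbbells.*

*Proof.* A necklace is a cycle with boxes attached at single nodes. A ball of radius $\rho\ge1$ contains $O(\rho)$ nodes of the cycle. It meets $O(1+\rho/\ell)$ boxes, each in $O(\min\{\rho,\ell\}^D)$ nodes. This proves (G).

The operator $P$ preserves the functions that agree on all dumbbells. On these it acts as the walk on one dumbbell with an extra loop at $z$ and at $z'$. Let $\Lambda_m$ be the second largest eigenvalue of this walk. Write $\operatorname{vol}$ for the sum of the $d_v$ over a set, and choose an eigenfunction $\varphi$ with $\sum_vd_v\varphi_v=0$ and $\sum_vd_v\varphi_v^2=\operatorname{vol}A$. Then

$$\mathcal E(\varphi):=\sum_{\{u,v\}\text{ an edge}}(\varphi_u-\varphi_v)^2=(1-\Lambda_m)\operatorname{vol}A.$$

We have $\operatorname{vol}A\sim(2D+1)m^D$ and $\operatorname{vol}A'\sim(2D+1)m^{D+1/8}$, while the path has volume $o(m^D)$. Apply the variational principle to the function that is $1$ on $A$, $0$ on $A'$ and linear on the path. This gives $\mathcal E(\varphi)\le(1+o(1))/\ell$.

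By Cauchy–Schwarz, $(\varphi_u-\varphi_v)^2\le\operatorname{dist}(u,v)\,\mathcal E(\varphi)$. Each box has diameter $O(m^{17/16})$. So $\varphi$ oscillates by $O(m^{-7/32})$ on each box, and by $O(1)$ on the whole dumbbell. Since its mean is zero, we get first $\varphi=O(1)$ everywhere, and then $\varphi=O(m^{-1/8})$ on $A'$.

Thus $A'$ and the path contribute $o(m^D)$ to $\sum_vd_v\varphi_v^2$. After a change of sign if necessary, $\varphi=1+o(1)$ on $A$. Comparing the two ends of the path gives $\mathcal E(\varphi)\ge(1-o(1))/\ell$, which proves the asymptotic formula for $\Lambda_m$.

Along the path, the second differences of $\varphi$ are $O(1-\Lambda_m)$. Hence $\varphi$ is within $O(\ell^2(1-\Lambda_m))=O(m^{-1/2})$ of the linear interpolation of its end values. It follows that $\varphi\ge-O(m^{-1/8})$ everywhere. Normalizing in $L^2(\pi)$ multiplies $\varphi$ by $O(m^{1/16})$ and gives $\psi_m$. ∎

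*Proof of Theorem 4.1.* Choose $\eta\in(0,\frac12]$ with $D/(1+5\eta^2)>\kappa$.

**Step 1: a mixture of decay rates.** Let $m_k=\lfloor\exp\sqrt k\rfloor$. Fix $k_0\ge3$ so that, for all $k\ge k_0$, Lemma B.2 applies to $m_k$, with $\Lambda_{m_k}>0$ and $kK_1m_k^{-1/16}\le\eta$. Put

$$\gamma_k=-2\log\Lambda_{m_k},\qquad t_k=\frac{2\exp(-(D+3/2)\sqrt k)}{2D+1},\qquad\mu_k=t_k^D-t_{k+1}^D.$$

Then $t_k$ decreases to $0$, $t_{k+1}/t_k\to1$, and $\gamma_k/t_k\to1$. Let $\gamma(t)=\gamma_k$ for $t\in(t_{k+1},t_k]$, and define

$$F(l)=\sum_{k\ge k_0}\mu_k\exp(-\gamma_kl)=\int_0^{t_{k_0}}Dt^{D-1}\exp(-l\gamma(t))\,dt.$$

The ratio $\gamma(t)/t$ lies between two positive constants and tends to $1$ as $t\to0$. The substitution $t=u/l$ and dominated convergence give

$$F(l)\sim D!\,l^{-D},\qquad F(l)-F(l+1)\sim D\cdot D!\,l^{-D-1}.$$

Since $F$ is positive and strictly decreasing, we can fix $l_0$ and $\delta>0$ so that

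$$\frac{F(l)-F(l+1)}{(1+5\eta^2)F(l)}>\frac\kappa{l+l_0}\quad(l\ge1),\qquad \delta K_0(l+1)^{-D/2}\le\eta\sqrt{F(l)}\quad(l\ge0). \tag{11}$$

None of these choices depends on $L$.

**Step 2: a disconnected example.** Take the disjoint union of the torus of side $2^J$ and one necklace of size $m_k$ for each $k_0\le k\le k_1$. As $J\to\infty$, choose the numbers of dumbbells so that the $\pi$-mass of necklace $k$ tends to $k^{-2}$. The limiting mass of the torus is then at least $\frac12$.

Let $y=k\sqrt{\mu_k}\,\psi_{m_k}$ on necklace $k$. On the torus, let $y$ be $\delta$ times the function $x_0$ minus its average there. Then $y$ has mean zero on each part. Lemmas B.1 and B.2 and (11) give $P^ly\ge-\eta\sqrt{F(l)}$. Hence

$$X^l=P^ly+2\eta\sqrt{F(l)}$$

is positive. It is the feature of the unit-weight network with controls $\alpha^l=2\eta\big(\sqrt{F(l)}-\sqrt{F(l-1)}\big)$.

Fix $L$. Let $J\to\infty$ and then $k_1\to\infty$. For $0\le l\le L$, the contribution of the necklaces to $\|P^ly\|^2$ tends to $F(l)$, and the torus contributes at most $\eta^2F(l)$. Thus

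$$\begin{gathered}\mathrm EX^l=2\eta\sqrt{F(l)}+o(1),\qquad\|X^l\|^2\le(1+5\eta^2)F(l)+o(1),\\ \|X^l\|^2-\|PX^l\|^2\ge F(l)-F(l+1)-o(1).\end{gathered} \tag{12}$$

**Step 3: connecting the parts.** Arrange the parts in a chain, and join consecutive parts by one edge. In each interior part, place the two new endpoints at distance equal to the diameter of that part.

A ball of radius $\rho$ may pass completely through several parts. Their diameters sum to at most $2\rho$, so together they have $O(\rho^D)$ nodes. The ball meets at most three further parts, each in $O(\rho^D)$ nodes. The connected graph therefore satisfies (G) with $C=C(D)$.

Keep the same function $X^0$ and the same controls. For fixed $L$ and $k_1$, the new edges change $X^l$ and $PX^l$, for $l\le L$, at a bounded number of nodes. These nodes have total $\pi$-mass $O(2^{-JD})$ and carry values of size $O(J)$. At all other nodes, $\pi$ changes by a common factor $1+o(1)$. Hence (12) still holds. For large $k_1$ and then large $J$, (11) and (12) give (2). They also give $s(X^l)\ge\eta$, because $4/(1+5\eta^2)>1$.

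**Step 4: the tail.** For such $k_1$ and $J$ we may also assume $\|X^0\|^2\le3F(0)$. On the torus, (11) gives $X^0\ge\delta x_0$. So for each $1\le j\le J$ we have $X^0\ge\delta j$ on a set of mass at least $2^{-jD}/3$. Put

$$j(t)=\big\lceil(t+1)\sqrt{3F(0)}/\delta\big\rceil,\qquad\tau_0(t)=2^{-j(t)D}/3.$$

Then $\tau\ge\tau_0$ on $[0,L]$ as soon as $J\ge j(L)$. ∎

### B.3 Negative Weights

*Proof of Proposition 4.3.* In the original coordinates, the layer reads

$$H^l_v=\Big(1-\sum_{u\in B(v,1)}H_u^{l-1}\Big)_+.$$

For a set of nodes $\Omega$, let $\Psi(\Omega)=\{v:B(v,1)\cap\Omega=\emptyset\}$. If $\Omega$ is the support of the input, then $H^l$ is the indicator of $\Psi^l(\Omega)$ for every $l\ge1$. The map $\Psi$ reverses inclusions, and every set is contained in its image under $\Psi^2$. Hence $\Psi^3=\Psi$, and every layer equals $H^1$ or $H^2$.

Consider a translate of $\{-5,\dots,5\}^D$ in which the input is positive exactly where the first coordinate is at most $0$. Inside it, each of $H^1$ and $H^2$ has an edge whose endpoints carry the values $0$ and $1$. This pattern has a fixed positive probability, and disjoint boxes are independent. With probability tending to one, it therefore occurs in at least $c'n$ disjoint boxes. Both $H^1$ and $H^2$ are then $c'$-active and have $R\ge c'/(2D+1)$. The comparison between $r$ and $R$ in Section 2.1 completes the proof. ∎

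## References

[1] S.-H. Wang, J. Baker, C. Hauck, B. Wang. Learning to control the smoothness of graph convolutional network features. arXiv:2410.14604, 2024.

[2] T. N. Kipf, M. Welling. Semi-supervised classification with graph convolutional networks. ICLR, 2017.

[3] K. Oono, T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. ICLR, 2020.

[4] C. Cai, Y. Wang. A note on over-smoothing for graph neural networks. arXiv:2006.13318, 2020.

[5] K. Zhang, P. Deidda, D. Higham, F. Tudisco. Are we measuring oversmoothing in graph neural networks correctly? ICLR, 2026. arXiv:2502.04591.

[6] A. Roth, T. Liebig. Rank collapse causes over-smoothing and over-correlation in graph neural networks. arXiv:2308.16800, 2023.

[7] M. Scholkemper, X. Wu, A. Jadbabaie, M. T. Schaub. Residual connections and normalization can provably prevent oversmoothing in GNNs. ICLR, 2025. arXiv:2406.02997.

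[8] T. K. Rusch, M. M. Bronstein, S. Mishra. A survey on oversmoothing in graph neural networks. arXiv:2303.10993, 2023.

[9] B. Epping, A. René, M. Helias, M. T. Schaub. Graph neural networks do not always oversmooth. NeurIPS, 2024. arXiv:2406.02269.

[10] P. Collet, J.-P. Eckmann, V. Glaser, A. Martin. Study of the iterations of a mapping associated to a spin glass model. Comm. Math. Phys. 94, 1984.

[11] B. Derrida, M. Retaux. The depinning transition in presence of disorder: a toy model. J. Stat. Phys. 156, 2014.

[12] T. K. Carne. A transmutation formula for Markov chains. Bull. Sci. Math. 109, 1985.

[13] N. Th. Varopoulos. Long range estimates for Markov chains. Bull. Sci. Math. 109, 1985.
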